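# Causality versus Inverse Causality on a Frequency Band: Sharp Limits for Testing Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the weak exogeneity of a shock can be tested when the data are reliable only on a known frequency band $B$ and the response of the omitted variables to the shock (inverse causality) is unrestricted. Either difficulty alone leaves the rate $\sqrt T$ intact, but together they do not. For omitted variables with stable VAR autocovariances and violations with finitely many lags, $\sqrt T$ is replaced by an explicit matrix power of $T$. With one lag of an AR(1) variable, the detection boundary is $T^{-\omega/2}$, where $\omega$ is the share of its variance in the band. Under fourth-moment conditions, a Portmanteau test built on a one-sided filter attains the boundary up to an arbitrarily slowly diverging factor. For conditionally homoskedastic shocks it is asymptotically chi-squared, uniformly over inverse causality. The same filter yields a rate-optimal band spectrum regression with predetermined regressors. For Gaussian white noises, exact power envelopes are derived. Inverse causality changes the noncentrality of a lag-one correlation $\theta$ from $\sqrt{|B|T}\,\theta$ to $\sqrt{|B|T}\,\theta^{1/|B|}$, where $|B|$ is the fraction of frequencies retained. The rate $\sqrt T$ returns only beyond lag $\kappa_*\log T$, for an explicit constant $\kappa_*$.

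## 1 Introduction

Impulse response analysis presumes that an identified shock is unanticipated. A standard check asks whether lagged variables left out of the model predict it (Forni and Gambetti, 2014). Andriollo (2026) formulates this check as a test of weak exogeneity and stresses an obstacle: a true shock moves the omitted variables afterwards. That paper calls the channel *inverse causality*, and seeks a test that needs no model of it and gives up no power.

When every frequency can be used, the two directions of dependence occupy different lags of the cross-covariance function. Macroeconomic series, however, carry trends, seasonal components and high-frequency measurement error. Since Hannan (1963) and Engle (1974), a common remedy has been to keep only a band of frequencies. The band-pass filter is two-sided, so it mixes leads with lags and turns inverse causality into apparent causality. Is this a defect of the filter, or does the band lack the information needed to tell the two directions apart?

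This paper shows that information is lost, and computes how much. Outside a known band $B$, the observed series may contain arbitrary stationary errors of bounded variance. There are three main findings.

1. **The detection boundary** (Theorem 2). Let the omitted variables have the autocovariances of a stable VAR with companion matrix $\Phi$, and let $\theta$ collect the finitely many coefficients by which they predict the shock. Under fourth-moment conditions, a local violation $\theta_T$ can be detected consistently if and only if
$$\big\|T^{\Omega(\Phi')/2}\,\theta_T\big\|\to\infty,$$
where $\Omega$ is an explicit analytic function of the band. The eigenvalues of $\Omega(\Phi')$ have real parts strictly between zero and one. Hence detection is possible at a polynomial rate from every band, but never at the parametric rate. The same matrix is the optimal rate for estimating $\theta$ (Corollary 2).

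2. **The exact price at lag one** (Theorem 3). For Gaussian white noises, the best attainable noncentrality against a small correlation $\theta$ is $\sqrt{|B|T}\,\theta^{1/|B|}$. If half of the frequencies are kept, the required sample size is of order $\theta^{-4}$ instead of $\theta^{-2}$.

3. **A threshold in the lag** (Theorem 4). In the same model, a correlation at lag $\kappa\log T$ is detectable at rate $\sqrt T$ exactly when $\kappa$ exceeds a constant $\kappa_*$. The power envelope is again explicit.

The boundary is attained by a Portmanteau statistic in which the omitted variables first pass through a one-sided filter. The filter damps the unreliable frequencies by a factor of about $T^{-1/2}$ and requires no knowledge of $\Phi$. For conditionally homoskedastic shocks, and under fourth-moment conditions, its null limit is chi-squared uniformly over inverse causality (Theorem 1).

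The lower bounds apply to all tests. They rest on the fact that a band-limited series is perfectly predictable, so that on the band a combination of its leads can imitate a lag. The imitation is limited only by the requirement that coherence stay below one at the discarded frequencies.

**Literature.** The paper connects three lines of work. The first is cross-correlation testing (Haugh, 1976; Hong, 1996; Andriollo, 2026) and causality by frequency (Geweke, 1982; Breitung and Candelon, 2006; Gutknecht and Barnett, 2019). The latter methods report causality on a band, but compute it from a model fitted to the whole spectrum, which must therefore be trusted. Barnett and Seth (2011) show that prefiltering does not isolate causality on a band.

The second is regression with filtered data. Sims (1974) and Wallis (1974) study the effects of seasonal noise and seasonal filters. Ashley and Verbrugge (2009) advocate one-sided band filters in the presence of feedback. The estimator of Section 4 has the form of the forward-filtered estimator of Hayashi and Sims (1983), applied as if the error spectrum were $1$ on $B$ and $T$ elsewhere. For a fixed error spectrum, that literature gives $\sqrt T$ efficiency bounds (Hansen, 1985). Mikusheva and Sølvsten (2025) study another cost of feedback, which arises with many regressors.

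The third is analytic continuation. Recovering an analytic function from an arc by a damping multiplier goes back to Carleman (1926), and the resulting harmonic-measure exponents are classical (see Trefethen, 2020). Donoho (1994) relates such recovery problems to minimax estimation. These ideas are used below. The statistical boundary, the envelopes and the lag threshold are, to my knowledge, new.

**Outline.** Section 2 shows how inverse causality imitates a violation and defines the statistic. Section 3 gives the asymptotic theory. Section 4 applies it to band spectrum regression and to common bands. Section 5 concludes. Appendices A and B contain the proofs.

## 2 Testing Strategies Based on a Frequency Band

### 2.1 Preliminaries and a Discussion on Band-Pass Filtering

Let $X_t\in\mathbb R$ be the shock and $Z_t\in\mathbb R^d$ the omitted variables. Both have mean zero, and $\mathcal I(t-1)$ denotes their joint past. Weak exogeneity is the hypothesis
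$$\mathcal H_0:\quad \mathbb E[X_t\mid\mathcal I(t-1)]=0. \tag{1}$$

Frequencies are identified with points $z=e^{i\lambda}$ of the unit circle. Integrals, the norms $\|\cdot\|_q$ and the measure $|\cdot|$ all refer to $d\lambda/2\pi$, and spectral densities integrate to variances. The band $B$ is a symmetric union of finitely many disjoint closed arcs of positive length, with $0<|B|<1$. The constant $\bar K$ is fixed and large enough to accommodate the Gaussian examples below. The letter $K$ denotes constants that do not depend on $T$.

**Assumption 1.** The data are $X_t^o=X_t+\nu_t$ and $Z^o_t=Z_t+\zeta_t$, for $t=1,\dots,T$. The error $(\nu_t,\zeta_t)$ is zero-mean and covariance stationary, its total variance is at most $\bar K$, and its spectral measure puts no mass on $B$. Its dependence on $(X,Z)$ is unrestricted.

Fix $p\ge1$ and put $S_t=(Z_t',\dots,Z'_{t-p+1})'$. The results on power refer to a fixed stable VAR($p$) with nonsingular innovation variance, written in companion form as
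$$S_t=\Phi S_{t-1}+Jv_t, \tag{2}$$
where $v_t\in\mathbb R^d$ is white noise with identity variance. Zero coefficients are allowed, so $p$ may exceed the true order. Equation (2) describes only the autocovariances of $Z$. The innovation $v_t$ may depend on current and past shocks.

The difficulty is already present in the Gaussian case. Let $v$ and a scalar series $e$ be independent standard Gaussian white noises. Call $G(z)=\sum_{k\in\mathbb Z}G_kz^k$, with $G_k\in\mathbb R^d$, *admissible* if $\|G\|_\infty\le1$. For such $G$, set
$$X_t^G=\sum_{k\in\mathbb Z}G_k'v_{t-1-k}+r_G(L)e_t,\qquad r_G=(1-\|G\|^2)^{1/2}. \tag{3}$$
Then $X^G$ is standard Gaussian white noise. Let $Q_G$ be the law of $(X^G_t,Z_t)_{t=1}^T$.

The coefficients $G_k$ with $k\geq0$ measure the violation of (1). Those with $k<0$ give the impact and lagged responses of $v$ to the shock, that is, inverse causality. The null holds exactly when $G$ has only negative powers. Let $\mathcal G_0$ be the class of these Gaussian null laws, combined with all errors satisfying Assumption 1.

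Band-pass filtering replaces $G$ by $1_BG$. A nonzero one-sided series in $L^2$ cannot vanish on a set of positive measure. So for every null with $G\ne0$, the function $1_BG$ has a nonzero coefficient with $k\geq0$, and the filtered shock appears predictable.

To go beyond this particular filter, define for $|z|<1$
$$\Omega(z)=\int_B\frac{e^{i\lambda}+z}{e^{i\lambda}-z}\,\frac{d\lambda}{2\pi},\qquad \omega(z)=\operatorname{Re}\Omega(z)\in(0,1). \tag{4}$$
The function $\omega$ is the harmonic measure of $B$, and $\omega(0)=|B|$. For real $\phi$, $\omega(\phi)$ is the share of the variance of an AR(1) process with coefficient $\phi$ that lies in $B$.

**Lemma 1.** *For each small $\delta>0$ there is a real polynomial $A$ of degree $O(\log^3(1/\delta))$, with no zeros in the closed unit disc, such that, as $\delta\to0$:*

*(i) $\delta\le|A|\le1$ on the circle, $|A|^2\le\delta^2(1+\delta)$ on $B^c$, and $|A|\to1$ in the interior of $B$;*

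*(ii) $A(z)=(1+o(1))\,\delta^{1-\Omega(z)}$, uniformly on compact subsets of the open disc.*

Exchanging the roles of $B$ and $B^c$ gives a second polynomial $C$, with
$$\delta\le|C|\le1\text{ on the circle},\qquad |C|^2\le\delta^2(1+\delta)\text{ on }B,\qquad C(z)=(1+o(1))\,\delta^{\Omega(z)}. \tag{5}$$
Write $\bar C(z)=C(1/z)$. The polynomial $A$ will produce the test, and $C$ the least favorable inverse causality.

**Proposition 1.** *(i) Let $G^0$ and $G^1$ be admissible, and let $G^0$ have only negative powers. There are errors satisfying Assumption 1 under which the null model $G^0$ generates data with law $Q_G$, where $G=1_BG^0+1_{B^c}G^1$. Either $\nu$ or $\zeta$ may be taken to be zero.*

*(ii) Let $H(z)=\sum_{k\ge0}H_kz^k$ have absolutely summable coefficients in $\mathbb R^d$, and let $F$ be the part of $\bar CH$ with nonnegative powers. If $\|F\|_\infty+\|H\|_\infty\le1$, then some law in $\mathcal G_0$ generates data with law $Q_{F-1_B\bar CH}$. Under it, $\mathbb E[X_tv_{t+h}]=0$ for $h\ge\deg C$.*

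The law $Q_F$ is a pure violation, with no inverse causality and no errors. Since $|C|$ is about $\delta$ on $B$, part (ii) shows that a weakly exogenous shock can generate almost the same data.

### 2.2 A One-Sided Portmanteau Statistic

For a real filter $b(z)=\sum_{|k|\le n}b_kz^k$, define
$$\widehat\Gamma(b)=\frac1N\sum_tX^o_t\;b(L)S^o_{t-1}, \tag{6}$$
where $t$ runs over the $N=T-2n-p$ dates $n+p<t\le T-n$. Take $A(z)=\sum_ka_kz^k$ from Lemma 1 with
$$\delta=\eta_TT^{-1/2},\qquad 1/\log T\le\eta_T\to0. \tag{7}$$
Let $\widehat V$ be the sample second moment matrix of $A(L)S^o_{t-1}$. Let $\hat\sigma^2$ be the sample second moment of $A(L)X^o_t$, divided by $\sum_ka_k^2$. The statistic is
$$\mathcal T=N\,\widehat\Gamma(A)'\big(\hat\sigma^2\widehat V\big)^{-1}\widehat\Gamma(A), \tag{8}$$
with $\mathcal T=\infty$ if the inverse does not exist.

Because $A$ is one-sided, inverse causality does not bias the cross-covariances. Because its gain on $B^c$ is $o(T^{-1/2})$, the errors do not matter. Stronger damping is costly: by Lemma 1(ii), the weight on the most recent observation is only $a_0\approx\delta^{1-|B|}$.

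## 3 Asymptotic Theory

Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. A test has *asymptotic level $\alpha$* on a class if the limit superior of its largest rejection probability over the class is at most $\alpha$.

### 3.1 Asymptotics of the Statistic under the Null

**Assumption 2.** The process $Z$ is fourth-order stationary. Its spectral density satisfies $\bar K^{-1}I\le f_Z\le\bar KI$, and its absolute fourth-order cumulants sum to at most $\bar K$.

Let $\mathcal P_0$ be the class of laws that satisfy (1), Assumptions 1–2 and, for some constant $\sigma^2$,
$$\mathbb E[X_t^2\mid\mathcal I(t-1)]=\sigma^2\ge\bar K^{-1},\qquad \mathbb E[X_t^4\mid\mathcal I(t-1)]\le\bar K.$$
These conditions do not require (2) or joint stationarity. They allow the shock to affect later values of $Z$ in any linear or nonlinear way.

**Theorem 1.** *With $\delta$ as in (7),*
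$$\sup_{P\in\mathcal P_0}\ \sup_x\big|P(\mathcal T\le x)-\Pr(\chi^2_{dp}\le x)\big|\to0.$$

### 3.2 The Detection Boundary under the Alternatives

Consider alternatives of the form
$$X_t=\theta'S_{t-1}+\epsilon_t,\qquad \mathbb E[\epsilon_tZ_{t-j}]=0\ \text{ for all }j\ge1. \tag{9}$$
Let $\mathcal P(\theta)$ be the class of laws that satisfy (2), (9), Assumptions 1–2 and the following condition.

**Assumption 3.** The pair $(X,Z)$ is jointly fourth-order stationary, $f_X\le\bar K$, and the absolute joint fourth-order cumulants sum to at most $\bar K$.

For small $\theta$, the class contains the law $P_\theta$ given by (3) with no errors and with $G$ equal to
$$F_\theta(z)=J'(I-z\Phi')^{-1}\theta.$$
Under $P_\theta$ the shock is white noise, as a VAR innovation would be, and $\epsilon$ is independent of the whole path of $Z$. Note also that $\mathcal G_0\subset\mathcal P_0\cap\mathcal P(0)$. Define the rate matrix
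$$R_T=T^{\Omega(\Phi')/2}=\exp\{\tfrac12\,\Omega(\Phi')\log T\}. \tag{10}$$

**Theorem 2.** *Fix the band $B$ and the stable VAR (2).*

*(i) If $\eta_Tr_T\to\infty$, the power of the chi-squared test based on $\mathcal T$ tends to one, uniformly over all laws in $\mathcal P(\theta)$ with $\|R_T\theta\|\ge r_T$.*

*(ii) Take any test with asymptotic level $\alpha$ on $\mathcal G_0$. If $\|R_T\theta_T\|$ is bounded, the limit superior of its power against $P_{\theta_T}$ is below one. If $\|R_T\theta_T\|\to0$, it is at most $\alpha$.*

*Consequently, for $\theta_T\to0$, some test with asymptotic level $\alpha$ on $\mathcal P_0$ is consistent against $P_{\theta_T}$ if and only if $\|R_T\theta_T\|\to\infty$.*

In part (ii) the test may know $\Phi$, and the data under the alternative contain neither errors nor inverse causality. The loss comes entirely from having to guard against them. The least favorable null has a short horizon: the response of $v$ ends after $O(\log^3T)$ periods.

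**Corollary 1.** *In the setting of Theorem 2, the minimax separation rate for $\|\theta\|$ is*
$$\|R_T^{-1}\|\asymp T^{-\omega_*/2}(\log T)^{m-1}.$$
*Here $\omega_*$ is the smallest value of $\omega$ on the eigenvalues of $\Phi$, and $m$ is the size of the largest Jordan block of $\Omega(\Phi')$ whose eigenvalue has real part $\omega_*$. In particular:*

*(a) for one lag of a scalar AR(1) process with coefficient $\phi$, the rate is $T^{-\omega(\phi)/2}$;*

*(b) for $p$ lags of a scalar white noise, it is $T^{-|B|/2}(\log T)^{p-1}$, provided $\int_B\cos\lambda\ne0$.*

Some restriction on the lag structure of the alternative is unavoidable. By Proposition 1(i) with $G^0=0$, every admissible $G$ supported on $B^c$ is observationally equivalent to a null. Note also that (9) allows $\epsilon$ to be serially correlated. If it were known to be white, the autocorrelations of $X$ could carry further information. In the next subsection $X$ and $\epsilon$ are both white.

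### 3.3 Exact Power Envelopes

Throughout this subsection $d=p=1$ and $Z=v$ is standard Gaussian white noise. The alternatives are
$$X_t=\theta_TZ_{t-j}+(1-\theta_T^2)^{1/2}e_t,\qquad\theta_T>0, \tag{11}$$
observed without error. Say that *the envelope is $\pi$* if no test with asymptotic level $\alpha$ on $\mathcal G_0$ has power with limit superior above $\pi$, and some such test has power tending to $\pi$. Write $\pi(s)=\Pr\{\mathcal N(s,1)>z_\alpha\}$.

**Theorem 3.** *Let $j=1$ and $\sqrt{|B|T}\;\theta_T^{1/|B|}\to s\in(0,\infty)$. Then the envelope is $\pi(s)$.*

If inverse causality is excluded from the null, so that $G=0$, the same statement holds with $\sqrt{|B|T}\,\theta_T\to s$. Inverse causality therefore raises the correlation to the power $1/|B|$. For $|B|=1/2$ and $\theta=0.1$, these asymptotic formulas call for a sample one hundred times longer.

A distant lag is harder for leads to imitate. To describe the transition, define
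$$\tau(\lambda)=\int_{B^c}\frac{1}{|e^{i\mu}-e^{i\lambda}|^2}\,\frac{d\mu}{2\pi},\qquad\kappa_*=\min_\lambda\tau(\lambda),\qquad B_\kappa=\{\lambda:\tau(\lambda)<\kappa\},$$
$$\gamma(\kappa)=\inf_{0<r<1}\Big\{\max_{|z|=r}\omega(z)+2\kappa\log(1/r)\Big\}.$$
The function $\tau$ is finite exactly in the interior of $B$.

**Theorem 4.** *Let $j=j_T$ with $j/\log T\to\kappa\in[0,\infty)$.*

*(i) If $\sqrt T\theta_T\to s\in(0,\infty)$, the envelope is $\pi(s\,|B_\kappa|^{1/2})$. It exceeds $\alpha$ if and only if $\kappa>\kappa_*$.*

*(ii) If $\kappa<\kappa_*$, then $\gamma(\kappa)<1$, and the envelope at $\theta_T=T^{-g/2}$ is $\alpha$ for every $g>\gamma(\kappa)$. If in addition $B=[-\beta,\beta]$, it is one for every $0<g<\gamma(\kappa)$.*

The proof shows that the filter $A$ delays frequency $\lambda$ by about $\tau(\lambda)\log T$ periods. A frequency contributes to the envelope only if its delay is shorter than the lag being tested.

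The parametric rate is lost even when the responses to the shock are known to decay geometrically.

**Proposition 2.** *For each $r\in(0,1)$ there is $g<1$ with the following property. Suppose a test has asymptotic level $\alpha$ on the laws in $\mathcal G_0$ that satisfy $|\mathbb E[X_tZ_{t+h}]|\le r^{h+1}$ for all $h\ge0$. Then the limit superior of its power against (11), with $j=1$ and $\theta_T=T^{-g/2}$, is at most $\alpha$.*

## 4 Applications

### 4.1 Band Spectrum Regression with Predetermined Regressors

Read $X$ as an outcome variable. Then (9) and Assumption 1 describe a regression with predetermined regressors that is correctly specified only on $B$. Least squares on band-pass filtered data is in general inconsistent, because the filtered regressors contain leads. Consider instead, with $\delta=T^{-1/2}$,
$$\hat\theta=\widehat D^{-1}\,\widehat\Gamma(A),\qquad\widehat D=\frac1N\sum_t\big(A(L)S^o_{t-1}\big)S^{o\,\prime}_{t-1}.$$

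**Corollary 2.** *In the setting of Theorem 2, $R_T(\hat\theta-\theta)=O_p(1)$ uniformly over $\bigcup_\theta\mathcal P(\theta)$. For no fixed $c\ne0$ is there an estimator of $c'\theta$ whose error is $o_p(\|c'R_T^{-1}\|)$ uniformly over this class.*

Thus one estimator, which does not use $\Phi$, has the optimal rate for every linear combination of the coefficients.

### 4.2 Common Bands for Monthly Data

For $B=[-\beta,\beta]$, direct integration gives, for real $\phi$ and $|\lambda|<\beta$,
$$\omega(\phi)=\frac2\pi\arctan\Big(\frac{1+\phi}{1-\phi}\tan\frac\beta2\Big),\qquad\tau(\lambda)=\frac{\sin\beta}{2\pi(\cos\lambda-\cos\beta)},\qquad\kappa_*=\frac{\cot(\beta/2)}{2\pi}. \tag{12}$$
The table reports the exponent $\omega(\phi)$ in the rate $T^{-\omega(\phi)/2}$ of Corollary 1(a). The parametric rate would correspond to the value one.

| Periods retained | $\phi=0$ | $\phi=0.5$ | $\phi=0.9$ |
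|---|---|---|---|
| Shorter than 96 months | 0.98 | 0.94 | 0.65 |
| Longer than 18 months | 0.11 | 0.31 | 0.82 |
| Between 18 and 96 months | 0.09 | 0.25 | 0.46 |

Discarding trends costs little unless the omitted variable is persistent. The business-cycle band alone is much less informative: its rate is slower than $T^{-1/4}$ in all three cases.

## 5 Conclusion

On a frequency band, finite-lag violations of weak exogeneity can be separated from unrestricted inverse causality, but every valid test pays a power of the sample size. For VAR omitted variables this paper finds the exponent, together with a test and an estimator that attain it. For Gaussian white noises it finds the exact envelopes at lag one and at logarithmic lags.

The band is assumed known and the errors have no spectral mass on it. The chi-squared limit requires conditional homoskedasticity, and first-stage estimation of the shock is not covered. The filter of Lemma 1 is chosen for ease of proof, and its finite-sample design remains open.

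## References

Andriollo, A. (2026): "Causality versus Serial Correlation: an Asymmetric Portmanteau Test," arXiv:2606.07715.

Ashley, R., and R. J. Verbrugge (2009): "Frequency Dependence in Regression Model Coefficients," *Econometric Reviews*, 28, 4–20.

Barnett, L., and A. K. Seth (2011): "Behaviour of Granger Causality under Filtering," *Journal of Neuroscience Methods*, 201, 404–419.

Breitung, J., and B. Candelon (2006): "Testing for Short- and Long-Run Causality: A Frequency-Domain Approach," *Journal of Econometrics*, 132, 363–378.

Carleman, T. (1926): *Les fonctions quasi analytiques*, Gauthier-Villars.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Engle, R. F. (1974): "Band Spectrum Regression," *International Economic Review*, 15, 1–11.

Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley.

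Forni, M., and L. Gambetti (2014): "Sufficient Information in Structural VARs," *Journal of Monetary Economics*, 66, 124–136.

Geweke, J. (1982): "Measurement of Linear Dependence and Feedback between Multiple Time Series," *Journal of the American Statistical Association*, 77, 304–313.

Gutknecht, A. J., and L. Barnett (2019): "Sampling Distribution for Single-Regression Granger Causality Estimators," arXiv:1911.09625.

Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and Its Application*, Academic Press.

Hannan, E. J. (1963): "Regression for Time Series," in *Time Series Analysis*, ed. by M. Rosenblatt, Wiley.

Hansen, L. P. (1985): "A Method for Calculating Bounds on the Asymptotic Covariance Matrices of Generalized Method of Moments Estimators," *Journal of Econometrics*, 30, 203–238.

Haugh, L. D. (1976): "Checking the Independence of Two Covariance-Stationary Time Series," *Journal of the American Statistical Association*, 71, 378–385.

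Hayashi, F., and C. A. Sims (1983): "Nearly Efficient Estimation of Time Series Models with Predetermined, but not Exogenous, Instruments," *Econometrica*, 51, 783–798.

Hong, Y. (1996): "Testing for Independence between Two Covariance Stationary Time Series," *Biometrika*, 83, 615–625.

Mikusheva, A., and M. Sølvsten (2025): "Linear Regression with Weak Exogeneity," *Quantitative Economics*, 16, 367–403.

Sims, C. A. (1974): "Seasonality in Regression," *Journal of the American Statistical Association*, 69, 618–626.

Trefethen, L. N. (2020): "Quantifying the Ill-Conditioning of Analytic Continuation," *BIT Numerical Mathematics*, 60, 901–915.

Wallis, K. F. (1974): "Seasonal Adjustment and Relations between Variables," *Journal of the American Statistical Association*, 69, 18–31.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 1

Put $\ell=\log(1/\delta)$, $n_1=\lceil9\ell^2\rceil$ and $n_2=\lceil2\ell\rceil$. Let $\mathcal K$ be the probability density on the circle proportional to
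$$\left(\frac{\sin(n_1\lambda/2)}{n_1\sin(\lambda/2)}\right)^{2n_2}.$$
It is an even trigonometric polynomial of degree $n=n_2(n_1-1)=O(\ell^3)$. Its Fourier coefficients are at most one, so the normalizing constant $\mathcal K(0)$ is at most $2n+1$. For $\ell^{-2}\le|\lambda|\le\pi$, the ratio in brackets has modulus at most $\pi/9<e^{-1}$. Hence $\mathcal K$ puts mass at most $(2n+1)\delta^4\le\delta^3$ there, for small $\delta$.

Let $B^{(i)}$ be the set of frequencies at distance at least $i\ell^{-2}$ from $B^c$. The even trigonometric polynomial
$$\delta^2+(1-\delta^2)\,\mathcal K*1_{B^{(3)}}$$
takes values in $[\delta^2,1]$. By the Fejér–Riesz theorem it equals $|A|^2$, for a real polynomial $A$ of degree at most $n$ with $A(0)>0$ and no zeros in the closed disc. The bound on the mass of $\mathcal K$ gives $|A|^2\le\delta^2+\delta^3$ outside $B^{(2)}$, and $|A|^2\ge1-\delta^3$ on $B^{(4)}$. This proves (i).

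Put $\varrho=\log|A|+\ell\,1_{B^c}$. The set $B\setminus B^{(4)}$ has measure $O(\ell^{-2})$, and $|\varrho|\le\ell$ on it. Therefore
$$|\varrho|\le\delta\ \text{ except within }4\ell^{-2}\text{ of an endpoint of }B,\qquad\|\varrho\|_1\le K/\ell. \tag{A.1}$$
The Schwarz integral formula for $\log A$ gives
$$\big|\log A(z)+\ell(1-\Omega(z))\big|\le\frac{2\|\varrho\|_1}{1-|z|},$$
which proves (ii). ∎

The proof of Theorem 3 also uses the two-sided filter $W=\mathcal K*1_{B^{(1)}}$. It takes values in $[0,1]$, with $W\le\delta^3$ on $B^c$ and $W\ge1-\delta^3$ on $B^{(2)}$. Hence
$$\sup_{B^c}|AW|\le\delta^3,\qquad\|A(1-W)\|_\infty\le2\delta,\qquad\|A(1-W)\|_1\le\delta\,(1-|B|+o(1)). \tag{A.2}$$

### A.2 Proof of Proposition 1

(i) Build $X^{G^0}$ and $X^{G^1}$ from the same $v$ and $e$. Take $X=X^{G^0}$, $\zeta=0$ and $\nu=1_{B^c}(L)(X^{G^1}-X^{G^0})$, where $1_{B^c}(L)$ is the ideal filter. The error has variance at most 4 and no spectral mass on $B$. Moreover $X+\nu=X^G$.

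To have $\nu=0$ instead, note that $X$ has the same law in both models. In each model, $Z$ is a linear filter of $X$ plus an independent stationary Gaussian series. The two versions $Z^{0}$ and $Z^{1}$ can thus be built on the same $X$. Take $Z=Z^0$ and $\zeta=1_{B^c}(L)(Z^{1}-Z^{0})$, which has total variance at most $4\mathbb E\|Z_t\|^2$. The data then have the spectral density of $Q_G$.

(ii) The function $G^0=F-\bar CH$ contains only the powers $z^{-1},\dots,z^{-\deg C}$. It is admissible because $|C|\le1$. Apply (i) with $G^1=F$. ∎

## Appendix B: Proofs for Sections 3 and 4

### B.1 Two Auxiliary Lemmas

Let $\widetilde\Gamma(b)$ denote (6) computed from $(X,Z)$ instead of $(X^o,Z^o)$. Laws may vary with $T$ throughout.

**Lemma B.1.** *Let $b=b_T$ be real filters with $n=O(\log^3T)$ and $\|b\|_2\le1$. Let Assumptions 1–2 hold, and let $\mathbb EX_t^2\le\bar K$.*

*(i) $\mathbb E\|\widehat\Gamma(b)-\widetilde\Gamma(b)\|\le K\sup_{B^c}|b|+o(T^{-1/2})$.*

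*(ii) Under Assumption 3, $\mathbb E\|\widetilde\Gamma(b)-\mathbb E\widetilde\Gamma(b)\|^2\le K\|b\|_2^2/T$.*

*(iii) Let the laws be in $\mathcal P_0$, let $b_k=0$ for $k<0$, and put $V_T=\operatorname{Var}(b(L)S_t)$. The sample second moments of $b(L)S_{t-1}$ and $b(L)X_t$ are $V_T+o_p(1)$ and $\sigma^2\|b\|_2^2+o_p(1)$. If $\sigma^2V_T\to V$, then $\sqrt N\,\widetilde\Gamma(b)\Rightarrow\mathcal N(0,V)$.*

*Proof.* (i) Write
$$\widehat\Gamma(b)-\widetilde\Gamma(b)=\frac1N\sum_tX_t^o\,b(L)(S^o_{t-1}-S_{t-1})+\frac1N\sum_t\nu_t\,b(L)S_{t-1}.$$
By Assumption 1, $b(L)\zeta_t$ and $b(L^{-1})\nu_t$ have $L^2$ norms at most $K\sup_{B^c}|b|$. The Cauchy–Schwarz inequality then bounds the first sum.

Rearrange the second as $N^{-1}\sum_sS_{s-1}\sum_kb_k\nu_{s+k}$, with $s+k$ restricted to the range of $t$. The inner sum is empty or equal to $b(L^{-1})\nu_s$, except for at most $4n$ values of $s$. For those values its $L^2$ norm is at most $K\sum_k|b_k|\le K\sqrt{2n+1}$. They contribute $O(n^{3/2}/T)=o(T^{-1/2})$.

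(ii) Let $Y_t$ be a coordinate of $b(L)S_{t-1}$, so that $\mathbb EY_t^2\le\bar K\|b\|_2^2$. The variance of $\sum_tX_tY_t$ is a sum of three terms.

- The autocovariance term is the trace of the product of the covariance matrices of $X$ and $Y$. It is at most $\bar KN\,\mathbb EY_t^2$.
- The cross-covariance term is at most $N\int|f_{XY}|^2\le N\int f_Xf_Y\le\bar KN\,\mathbb EY_t^2$.
- The cumulant term is at most $\bar KN\max_kb_k^2$.

(iii) By the calculation in (ii), each average $N^{-1}\sum_tZ_{t-k}Z'_{t-l}$ is within $KT^{-1/2}$ of its mean in $L^2$. The same holds for $X$, because $X_t^2-\sigma^2$ and $X_tX_{t-h}$, $h\geq1$, are martingale differences with bounded variance. Since $(\sum_k|b_k|)^2\le2n+1=o(\sqrt T)$, the claims on second moments follow.

The summands of $\sqrt N\,\widetilde\Gamma(b)$ are martingale differences. Their conditional variances sum to $\sigma^2V_T+o_p(1)$, and their fourth moments sum to at most $K(2n+1)^2/N\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit. ∎

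**Lemma B.2.** *Suppose $\|G_T\|_\infty+\|F_T\|_\infty\to0$ and $\limsup T\|F_T-G_T\|_2^2\le s^2$, with $s\geq0$. If a test has asymptotic level $\alpha$ under $Q_{G_T}$, the limit superior of its power under $Q_{F_T}$ is at most $\pi(K_0s)$. The constant $K_0$ depends only on $f_Z$, and equals one when $Z=v$.*

*Proof.* Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $Q_{G_T}$ and $Q_{F_T}$. Put $c_0=\min\{1,\inf\lambda_{\min}(f_Z)\}$ and $c_1=\sup\|f_Z\|$.

A block Toeplitz matrix inherits the eigenvalue bounds of its symbol. So $\Sigma_0\ge(c_0-o(1))I$ and $\|\Sigma_1-\Sigma_0\|\to0$. The two matrices differ only in their cross-covariances, and Parseval's identity gives
$$\|\Sigma_1-\Sigma_0\|_{\mathrm{Frob}}^2\le2c_1T\|F_T-G_T\|_2^2.$$

Let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Then $\max_i|\mu_i|\to0$. Every subsequence has a further subsequence on which $\frac12\sum_i\mu_i^2\to s_1^2$, where $0\le s_1\le K_0s$ and $K_0=c_1^{1/2}/c_0$. Under $Q_{G_T}$ the log-likelihood ratio is
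$$\frac12\sum_i\Big[\frac{\mu_i}{1+\mu_i}\,\xi_i^2-\log(1+\mu_i)\Big]\ \Rightarrow\ \mathcal N(-s_1^2/2,\ s_1^2),$$
where the $\xi_i$ are independent standard normals. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\pi(s_1)$. If $s_1=0$, the total variation distance tends to zero and the bound is $\alpha$. ∎

### B.2 Proof of Theorem 1

Take any sequence of laws in $\mathcal P_0$ and apply Lemma B.1 with $b=A$. The filtered errors have $L^2$ norm $O(\delta)$, and $\|A\|_2^2\to|B|$. Hence $\widehat V=V_T+o_p(1)$ and $\hat\sigma^2=\sigma^2+o_p(1)$.

The matrices $V_T$ are bounded. For $x=(x_0',\dots,x_{p-1}')'$,
$$x'V_Tx\ \ge\ \bar K^{-1}\int|A|^2\Big\|\sum_kx_ke^{ik\lambda}\Big\|^2\ \to\ \bar K^{-1}\int_B\Big\|\sum_kx_ke^{ik\lambda}\Big\|^2,$$
and the limit is a positive definite form in $x$. So every subsequence has a further one on which $\sigma^2V_T$ converges to a positive definite $V$.

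Since $\sup_{B^c}|A|=o(T^{-1/2})$, parts (i) and (iii) give $\sqrt N\,\widehat\Gamma(A)\Rightarrow\mathcal N(0,V)$ along it. Thus $\mathcal T\Rightarrow\chi^2_{dp}$ along every sequence of laws. Uniformity in $x$ follows from the continuity of the limit. ∎

### B.3 Proof of Theorem 2 and Corollaries 1–2

Write $\Omega_\Phi=\Omega(\Phi')$. Apply Cauchy's formula on a circle inside the unit disc that encloses the spectrum of $\Phi$. Lemma 1(ii) and (5) give
$$A(\Phi')=(I+o(1))\,\delta^{I-\Omega_\Phi},\qquad C(\Phi')^{-1}=(I+o(1))\,\delta^{-\Omega_\Phi}. \tag{B.1}$$
The eigenvalues of $\Omega_\Phi$ have positive real parts. Hence $\|x^{-\Omega_\Phi}\|$ is bounded on $x\ge1$ and tends to zero as $x\to\infty$. In particular $R_T^{-1}\to0$.

*Part (i).* Let $\Sigma=\operatorname{Var}(S_t)$, which is positive definite. By (2), $\mathbb E[S_{t-k}S_t']=\Sigma\Phi'^k$ for $k\ge0$. By (9), $\mathbb E\widetilde\Gamma(A)=\Sigma A(\Phi')\theta$. Lemma B.1(i)–(ii) then give, uniformly,
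$$\widehat\Gamma(A)=\Sigma A(\Phi')\theta+O_p(T^{-1/2}). \tag{B.2}$$
By (B.1) and the boundedness of $\eta_T^{\Omega_\Phi}$,
$$\sqrt T\,\|A(\Phi')\theta\|=(1+o(1))\,\eta_T\big\|\eta_T^{-\Omega_\Phi}R_T\theta\big\|\ \ge\ \eta_T\|R_T\theta\|/K.$$
Markov's inequality gives $\hat\sigma^2\|\widehat V\|=O_p(1)$. Therefore $\mathcal T\ge N\|\widehat\Gamma(A)\|^2/(\hat\sigma^2\|\widehat V\|)$ diverges in probability.

*Part (ii).* Take $\delta=MT^{-1/2}$ for a constant $M\geq1$. Put $\vartheta=C(\Phi')^{-1}\theta_T$ and $H=F_\vartheta$. For $k\ge0$, the coefficient of $z^k$ in $\bar CH$ is
$$J'\Phi'^k\,C(\Phi')\vartheta=J'\Phi'^k\theta_T.$$
So the part of $\bar CH$ with nonnegative powers is $F_{\theta_T}$. By (B.1),
$$\|H\|_\infty\le K\|\vartheta\|\le K\,\|M^{-\Omega_\Phi}\|\,\|R_T\theta_T\|.$$
Choose $M$ so that this is eventually below $1/2$. Since $\theta_T\to0$, also $\|F_{\theta_T}\|_\infty\to0$, and Proposition 1(ii) applies.

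By (5), $\|1_B\bar CH\|_\infty\le2\delta\|H\|_\infty$. Hence $T\|1_B\bar CH\|_2^2\le4M^2\|H\|_\infty^2$. This is bounded, and it tends to zero if $R_T\theta_T\to0$. Lemma B.2 gives both claims.

For the final assertion, part (ii) holds along any subsequence on which $\|R_T\theta_T\|$ is bounded. If instead $r_T=\|R_T\theta_T\|\to\infty$, use Theorem 1 and part (i) with $\eta_T=\max(r_T^{-1/2},1/\log T)$. ∎

*Proof of Corollary 1.* The minimum of $\|R_T\theta\|$ over $\|\theta\|=\rho$ is $\rho/\|R_T^{-1}\|$. Theorem 2 thus identifies the separation rate, and the Jordan form gives its order. Case (a) is immediate. In case (b), $\Phi$ is a single nilpotent block of size $p$. Also $\Omega(0)=|B|$, and the derivative of $\Omega$ at zero is $2\int_B\cos\lambda\ne0$. So $\Omega_\Phi$ has a single Jordan block. ∎

*Proof of Corollary 2.* Expansion (B.2) also holds for $\delta=T^{-1/2}$. Applying it with each coordinate of $S_{t-1}$ in place of $X_t$ gives $\widehat D=\Sigma A(\Phi')+O_p(T^{-1/2})$. By (B.1) and $R_T^{-1}\to0$,
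$$\sqrt T\,\widehat DR_T^{-1}=\Sigma+o_p(1).$$
Moreover $\theta'\Sigma\theta\le\mathbb EX_t^2\le\bar K$, so $\theta$ is bounded and $\widehat\Gamma(A)-\widehat D\theta=O_p(T^{-1/2})$. Hence
$$R_T(\hat\theta-\theta)=\big(\sqrt T\,\widehat DR_T^{-1}\big)^{-1}\sqrt T\,\big(\widehat\Gamma(A)-\widehat D\theta\big)=O_p(1).$$

For the lower bound, choose $\theta_T$ with $\|R_T\theta_T\|=1$ and $c'\theta_T=\|c'R_T^{-1}\|$. Given a faster estimator, reject when it exceeds $c'\theta_T/2$. This test has vanishing size on $\mathcal G_0\subset\mathcal P(0)$ and power tending to one against $P_{\theta_T}$, contradicting Theorem 2(ii). ∎

### B.4 Proof of Theorem 3

First consider (11) with $\theta_T\to0$, and a one-sided filter $b$ as in Lemma B.1. Let $\widetilde\Gamma_e(b)$ be $\widetilde\Gamma(b)$ with $e$ in place of $X$. Lemma B.1(ii), applied with $Z_{t-j}$ and then $e_t$ in place of $X_t$, gives
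$$\sqrt N\,\widetilde\Gamma(b)=\sqrt N\,\theta_Tb_{j-1}+\sqrt N\,\widetilde\Gamma_e(b)+o_p(1). \tag{B.3}$$
The pair $(e,Z)$ satisfies the null, so Lemma B.1(iii) applies to $\widetilde\Gamma_e(b)$.

*Bound on power.* Fix $x\in(0,1)$ and take $\delta=(\theta_T/x)^{1/|B|}$. Let $H$ be the constant $\theta_T/C(0)$. By (5), $H\to x$. The part of $\bar CH$ with nonnegative powers is $F=\theta_T$, so Proposition 1(ii) applies for large $T$. Furthermore $\|1_B\bar CH\|_\infty\to0$, and
$$T\|1_B\bar CH\|_2^2\le T|B|\,\delta^2(1+\delta)H^2\to s^2x^{2-2/|B|}.$$
Apply Lemma B.2 with $K_0=1$ and let $x\uparrow1$.

*Attainment.* Take $\delta=\theta_T^{1/|B|}$, so that $\sqrt{N|B|}\,\delta\to s$. Reject when
$$\widehat\Gamma(AW)>(1-|B|)\,\delta+z_\alpha\sqrt{|B|/N}.$$
By (A.2) and Lemma B.1(i)–(ii), under both $\mathcal G_0$ and (11),
$$\widehat\Gamma(AW)=\widetilde\Gamma(A)-\mathbb E\widetilde\Gamma(A(1-W))+o_p(T^{-1/2}),$$
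with all sums taken over the same dates.

Under $\mathcal G_0$ the cross-spectrum has modulus at most one. The expectation is therefore bounded in modulus by $\|A(1-W)\|_1\le(1-|B|)\delta+o(T^{-1/2})$. Also $\sqrt N\,\widetilde\Gamma(A)\Rightarrow\mathcal N(0,|B|)$. So the test has asymptotic level $\alpha$.

Under (11) the cross-spectrum has modulus $\theta_T$, so the expectation is $o(T^{-1/2})$. Lemma 1(ii) gives $\theta_Ta_0=(1+o(1))\delta$. By (B.3),
$$\sqrt{N/|B|}\,\big\{\widehat\Gamma(AW)-(1-|B|)\delta\big\}\Rightarrow\mathcal N(s,1),$$
and the power tends to $\pi(s)$. ∎

For the comparison stated after the theorem, restrict the null to $G=0$ and let $\sqrt{|B|T}\,\theta_T\to s$. Proposition 1(i) produces null data with law $Q_{\theta_T1_{B^c}}$, so Lemma B.2 bounds the power by $\pi(s)$. The statistic $\widehat\Gamma(W)$, with $\delta=T^{-1/2}$, attains this bound. Indeed $\int W\to|B|$ and $\|W\|_2^2\to|B|$. Lemma B.1(iii) and (B.3) extend to two-sided filters here, because the whole path of $Z$ can be placed in the initial information set.

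### B.5 Proof of Theorem 4

**Lemma B.3.** *Let $\ell=\log(1/\delta)\sim\frac12\log T$ and $j/\log T\to\kappa$. Let $U(z)=\sum_{k\ge0}u_kz^k$ be either $A$ or $\delta/C$, and put $\mathcal E_T=\sum_{k<j}u_k^2$. Then:*

*(a) $\mathcal E_T\to|B_\kappa|$;*

*(b) $T\mathcal E_T\le T^{\gamma(\kappa)+o(1)}$, and $\gamma(\kappa)<1$ if $\kappa<\kappa_*$;*

*(c) $T\mathcal E_T=T^{\gamma(\kappa)+o(1)}$ if $B=[-\beta,\beta]$ and $\kappa<\kappa_*$.*

*Proof.* In both cases $U$ is analytic, zero-free and bounded by one on the closed disc. On the circle, $\log|U|=-\ell\,1_{B^c}+\varrho$ with $\varrho$ satisfying (A.1).

(a) Fix $x>0$ and put $r=e^{-x/\log T}$, so that $\ell(1-r^2)\to x$. Poisson's formula reads
$$\log|U(re^{i\lambda})|=\int\frac{1-r^2}{|e^{i\mu}-re^{i\lambda}|^2}\,\big(-\ell\,1_{B^c}(\mu)+\varrho(\mu)\big)\frac{d\mu}{2\pi}.$$
If $\lambda$ is not an endpoint of $B$, the contribution of $\varrho$ tends to zero by (A.1). The remaining part tends to $-x\tau(\lambda)$ in the interior of $B$, and to $-\infty$ on $B^c$. Parseval's identity and bounded convergence give
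$$\sum_ku_k^2\,e^{-2xk/\log T}\to\int_Be^{-2x\tau}.$$

Convergence of Laplace transforms of finite measures implies convergence of their distribution functions at continuity points (Feller, 1971, Section XIII.1). In the interior of each arc of $B$, $\tau$ is real analytic and nonconstant, so its level sets there are null. Every $\kappa$ is therefore a continuity point, and (a) follows.

(b) Put $\Lambda(y)=\max_{|z|=e^y}\omega(z)$ for $y<0$. By Lemma 1(ii) and (5), $|U(z)|^2=T^{\omega(z)-1+o(1)}$ uniformly on $|z|=e^y$. Parseval's identity and the continuity of $\omega$ give
$$T\sum_ku_k^2e^{2yk}=T^{\Lambda(y)+o(1)}. \tag{B.4}$$
Since $\mathcal E_T\le e^{-2yj}\sum_ku_k^2e^{2yk}$, optimizing over $y$ proves the first claim. Next,
$$1-\omega(re^{i\lambda})=(1-r^2)\int_{B^c}|e^{i\mu}-re^{i\lambda}|^{-2}\,\frac{d\mu}{2\pi}.$$
By Fatou's lemma and compactness, the minimum over $\lambda$ of the integral has limit inferior at least $\kappa_*$ as $r\uparrow1$. Hence
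$$\Lambda(\log r)+2\kappa\log(1/r)\le1-2(\kappa_*-\kappa-o(1))\log(1/r).$$
If $\kappa<\kappa_*$, this is below one for $r$ close to one.

(c) If $\kappa=0$, then $\gamma(0)=|B|$ and $T\mathcal E_T\ge Tu_0^2=T^{|B|+o(1)}$.

Now let $\kappa>0$. The Poisson kernel is symmetric and unimodal, so $\Lambda(y)=\omega(e^y)$. By (12), $\Lambda$ is smooth, $\Lambda'(y)\to0$ as $y\to-\infty$, and $\Lambda'(y)\to2\kappa_*$ as $y\uparrow0$. For small $\varepsilon>0$ we can thus choose $y<0$ with $\Lambda'(y)=2(\kappa-2\varepsilon)$.

Let $w_k$ be the probability weights proportional to $u_k^2e^{2yk}$. By (B.4), for small $|x|$,
$$\sum_kw_ke^{2xk}=T^{\Lambda(y+x)-\Lambda(y)+o(1)}.$$
Markov's inequality, with small $x$ of each sign, shows that the weights concentrate on $\kappa-3\varepsilon\le k/\log T\le\kappa-\varepsilon$. These indices are eventually below $j$. Therefore
$$T\mathcal E_T\ge T^{\Lambda(y)-2y(\kappa-3\varepsilon)+o(1)}\ge T^{\gamma(\kappa-3\varepsilon)+o(1)}.$$
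The function $\gamma$ is concave, hence continuous on $(0,\infty)$. Let $\varepsilon\downarrow0$. ∎

*Bounds on power.* Take $\delta=T^{-1/2}\log T$ and $U=\delta/C$, and define
$$H(z)=\theta_T\,\delta^{-1}\sum_{k<j}u_kz^{j-1-k}.$$
Since $CU=\delta$, the part of $\bar CH$ with nonnegative powers is $F=\theta_Tz^{j-1}$, which corresponds to (11). By (5) and the Cauchy–Schwarz inequality,
$$T\|1_B\bar CH\|_2^2\le(1+\delta)\,T\theta_T^2\mathcal E_T,\qquad\|H\|_\infty^2\le\frac{j}{\log^2T}\;T\theta_T^2\mathcal E_T.$$
By Lemma B.3, $T\theta_T^2\mathcal E_T$ tends to $s^2|B_\kappa|$ in part (i). It tends to zero in part (ii) when $g>\gamma(\kappa)$. In both cases $\|F\|_\infty+\|H\|_\infty\to0$. Proposition 1(ii) and Lemma B.2 give the stated bounds. An envelope equal to $\alpha$ is attained by rejecting at random.

*Attainment.* Take $\delta=T^{-1/2}/\log T$ and $U=A$, and define the one-sided filter
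$$b(z)=A(z)\;\mathcal E_T^{-1/2}\sum_{k<j}a_kz^{j-1-k}.$$
Then $b_{j-1}=\mathcal E_T^{1/2}\le\|b\|_2\le1$, and $\sup_{B^c}|b|\le2\delta\sqrt j=o(T^{-1/2})$.

In part (i) with $|B_\kappa|>0$, reject when $\sqrt N\,\widehat\Gamma(b)>z_\alpha\|b\|_2$. The norm $\|b\|_2$ is bounded away from zero, so Lemma B.1 gives asymptotic level $\alpha$. By (B.3), the noncentrality is
$$\sqrt N\,\theta_T\,\mathcal E_T^{1/2}/\|b\|_2\ \ge\ s\,|B_\kappa|^{1/2}+o(1).$$
Together with the bound on power, this shows that the power tends to $\pi(s|B_\kappa|^{1/2})$. Since $\tau$ is continuous in the interior of $B$, $|B_\kappa|>0$ exactly when $\kappa>\kappa_*$.

In part (ii) with $g<\gamma(\kappa)$, reject when $\sqrt N\,\widehat\Gamma(b)>\log T$. Under $\mathcal G_0$ the statistic is $O_p(1)$. Under (11) it equals $T^{(\gamma(\kappa)-g)/2+o(1)}+O_p(1)$, by (B.3) and Lemma B.3(c). The size tends to zero and the power to one. ∎

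### B.6 Proof of Proposition 2

By (5), we can fix $\delta$ so small that $q=C/C(0)$ satisfies $|q|\le1/2$ on $B$. Put
$$D=\max\Big\{2,\ \max_{|z|=1/r}|q(z)|\Big\},\qquad k=\Big\lfloor\frac{\log(1/\theta_T)}{2\log D}\Big\rfloor,\qquad G^0(z)=\theta_T\big\{1-q(1/z)^k\big\}.$$
Since $q(0)=1$, the function $G^0$ has only negative powers. We have $\theta_TD^k\le\theta_T^{1/2}\to0$, so $\|G^0\|_\infty\to0$ by the maximum principle. Cauchy's estimate bounds the coefficient of $z^{-h-1}$ by $\theta_TD^kr^{h+1}\le r^{h+1}$. Thus $G^0$ satisfies the decay restriction.

Apply Proposition 1(i) with $G^1=\theta_T$. The resulting null data have law $Q_G$ with $\|G\|_\infty\to0$ and
$$T\|\theta_T-G\|_2^2\le T\theta_T^2\,4^{-k}\le4T\,\theta_T^{\,2+\log2/\log D}.$$
This tends to zero for every $g>2/(2+\log2/\log D)$, and that threshold is below one. Lemma B.2 completes the proof. ∎
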